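# Exponential limit theorem for iterated absolute differences

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the Puri–Rubin characterization, the exponential distributions are the only absolutely continuous fixed points of the map that sends the law of $X$ to the law of the absolute difference of two independent copies of $X$. We determine which laws are attracted to them when the map is iterated. For a regularly varying norming sequence, we give a necessary and sufficient condition for the normalized iterates to converge to the exponential law in total variation, and we find the norming constants explicitly. In particular, for every bounded nonsingular law with range $\omega$, the $n$th iterate is asymptotically exponential with mean $\omega/(n\log 2)$. For a nonsingular non-negative $X$, the iterates converge without norming to the exponential law with rate $\lambda$ if and only if $-\log P(X>x)\sim\lambda x$.

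**keywords:** exponential distribution; Puri–Rubin characterization; domain of attraction; Laplace transform; large deviations

**MSC(2010):** 60F05, 62E10, 60F10

## 1 Introduction

Many characterizations identify a distribution as the fixed point of an operation on independent copies. Such characterizations are a common source of goodness-of-fit tests (see e.g. [9]). Two classical ones also come with a limit theorem. Iterating the normalized sum leads to the central limit theorem, and iterating the normalized minimum leads to extreme value theory.

For the exponential distribution, Puri and Rubin [11] found a fixed point property of a different kind, in which the operation is the absolute difference. Their theorem was revisited in [13] and [12], and its discrete solutions also appear in [6]. It underlies the integral-type tests of Milošević and Obradović [8] and the $L^2$-type tests of Cuparić, Milošević and Obradović [3]. These tests use Laplace transforms to measure how far one application of the operation moves the law of the sample.

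Much less is known about repeated application, which is a recursion on a binary tree in the sense of [1]. The closest earlier work we know is that of Teodorescu [14]. He studied the iteration as a coarse-graining scheme and argued that the limit is selected by the radius of convergence of the moment generating function. To our knowledge, neither a necessary and sufficient condition for convergence nor the norming constants have been published.

Here we obtain both, for convergence in total variation under regularly varying norming. The criterion has two parts. Some iterate must have an absolutely continuous component, as in Prokhorov's form of the central limit theorem [10]. In addition, the inverse of the logarithm of the tail must vary regularly. No density, monotonicity or fine tail asymptotics is assumed. The criterion also shows that the radius of convergence alone does not determine the limiting behaviour.

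The paper is organized as follows. In Section 2 we state the limit theorem and two corollaries. In Section 3 we relate the iterates to large deviations of a sum of independent variables. Necessity is proved in Section 4 and sufficiency in Section 5. Section 6 contains examples.

## 2 Limit theorem

We write $\mathcal E(\lambda)$ for the exponential law with rate $\lambda$. Our starting point is the following result of [11].

**Characterization 2.1.** *An absolutely continuous law on $[0,\infty)$ coincides with the law of the absolute difference of two independent observations from it if and only if it is $\mathcal E(\lambda)$ for some $\lambda>0$.*

Let $X$ be a non-degenerate real random variable. With a prime denoting an independent copy, define the laws $\mu_n$ of $X_n$ by
$$X_0\overset d=|X-X'|,\qquad X_{n+1}\overset d=|X_n-X_n'|,\quad n\ge0 .$$
Thus $X_n$ is what remains of $2^{n+1}$ observations after repeated pairing and differencing. Put
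$$H(y)=-\log P(X_0\ge y),\qquad Q(u)=\sup\{y\ge0: H(y)\le u\},$$
so that $H(y)\le u$ if and only if $y\le Q(u)$. For $\alpha\ge0$ let
$$J_\alpha=\int_0^1\frac{du}{1+u^{1-\alpha}},\qquad c_\alpha=\alpha^\alpha J_\alpha^{\alpha-1}\qquad(0^0=1).$$
A law is called *nonsingular* if it has a non-zero absolutely continuous component.

**Theorem 2.2.** *Let $b_n>0$ be a regularly varying sequence with index $\alpha-1$, $\alpha\in\mathbb R$. Then $X_n/b_n$ converges to $\mathcal E(1)$ in total variation if and only if*

1. *$\mu_m$ is nonsingular for some $m$, and*
2. *$\alpha\ge0$ and $b_n\sim c_\alpha Q(n)/n$.*

*Condition 2 is necessary even for convergence in distribution.*

In particular, if $X$ is nonsingular and $Q$ is regularly varying with index $\alpha\ge 0$, then $nX_n/(c_\alpha Q(n))$ converges to $\mathcal E(1)$ in total variation.

**Corollary 2.3.** *Let $X$ be bounded and nonsingular, and let $\omega=\operatorname{ess\,sup}X-\operatorname{ess\,inf}X$. Then $(n\log2)X_n/\omega$ converges to $\mathcal E(1)$ in total variation.*

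*Proof.* Here $Q(u)\to\omega$, so $\alpha=0$, and $c_0=1/\log2$. ∎

**Corollary 2.4.** *Let $X\ge0$ be nonsingular. Then $X_n$ converges to $\mathcal E(\lambda)$ in distribution if and only if $-x^{-1}\log P(X>x)\to\lambda$ as $x\to\infty$. The convergence then holds in total variation.*

*Proof.* Take $b_n=1/\lambda$. Since $c_1=1$, condition 2 says that $H(y)\sim\lambda y$. It remains to choose $a$ with $P(X\le a)>0$ and to use
$$P(X\le a)P(X>x+a)\le P(X_0>x)\le2P(X>x).\qquad∎$$

For $X\ge0$, the radius of convergence of the moment generating function is only the lower limit of $-x^{-1}\log P(X>x)$. When this lower limit is not a limit, the unnormalized iterates have no exponential limit.

## 3 Large deviations

Throughout, inequalities involving $n$ are claimed for all large $n$. The positive constants $c$ and $C$ may depend on the law of $X$ and may change from line to line. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$, uniformly in the remaining variables. Distances between measures are in total variation. We use the uniform convergence theorem and Potter's bounds for regularly varying functions [2, Section 1.5] without further mention.

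Let $X_0,X_0',X_1',\dots$ be independent, with $X_m'$ distributed as $\mu_m$. Define
$$W_n=\sum_{m<n}X_m',\qquad G_n(y)=P(W_n<y),$$
$$L_m(s)=Ee^{-sX_m},\qquad \psi_m=-\log L_m,\qquad \Psi_n=\sum_{m<n}\psi_m,\qquad I_n(y)=\sup_{s>0}\big(\Psi_n(s)-sy\big).$$
Under the tilted measure $P_s$, the $X_m'$ are independent with laws $e^{-sx}\mu_m(dx)/L_m(s)$. Their means are $\psi_m'(s)$ and their variances are $-\psi_m''(s)$.

**Lemma 3.1.** *For all $m,n\ge0$, $x\ge0$ and $0<s<s'$:*

*(a) $P(X_n>x)=2^nP(X_0-W_n>x)$;*

*(b) $s\psi_m'(s)\le1$, $\ \psi_m(s')\le\psi_m(s)+\log(s'/s)$, $\ P_s(X_m'>x)\le2e^{-sx/2}$, and $-\psi_m''(s)\le16/s^2$;*

*(c) $\psi_{m+1}(s)\ge\psi_m(s)-\log2$.*

*Proof.* Part (a) follows by induction from $P(X_{n+1}>x)=2P(X_n>x+X_n')$.

We may write $X_m=|Z|$, where $Z$ is a difference of two i.i.d. variables and so has a characteristic function $\varphi\ge0$. Then
$$Ee^{-s|Z-x|}=\frac1\pi\int\frac{s}{s^2+\xi^2}\,\varphi(\xi)\cos(\xi x)\,d\xi .$$
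Taking $x=0$, we see that $sL_m(s)$ is non-decreasing. This gives the first two claims in (b). It also gives $E_se^{sX_m'/2}=L_m(s/2)/L_m(s)\le2$, from which the other two follow.

The formula also shows that $Ee^{-s|X_m-x|}\le2Ee^{-s|Z-x|}\le2L_m(s)$. Integrating over $x$ with respect to $\mu_m$ gives (c). ∎

By (b), the supremum defining $I_n(y)$ may be restricted to $s\le n/y$. For $y>0$, let $s_n(y)$ be the unique solution of
$$\Psi_n'(s)+1/s=y .$$
It satisfies $1/y\le s_n(y)\le(n+1)/y$.

**Lemma 3.2.** *For all $y>0$ and $s=s_n(y)$,*
$$E_s\big[e^{-s(y-W_n)};\,W_n<y\big]\ge n^{-14}.$$
*Consequently, $n^{-14}e^{-I_n(y)}\le G_n(y)\le e^{-I_n(y)}$.*

*Proof.* Under $P_s$, the sum $W_n$ has mean $y-1/s$ and variance at most $16n/s^2$. The inequalities of Markov and Cantelli give
$$P_s(W_n<y)\ge\frac1{n+1},\qquad P_s(W_n>y-2/s)\ge\frac1{16n+1}.$$

Take two independent copies of the vector of summands. By Lemma 3.1(b), with probability at least $cn^{-2}$ the first sum is below $y$, the second is above $y-2/s$, and all $2n$ summands are at most $10s^{-1}\log n$.

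Replace the coordinates of the first vector by those of the second, one at a time. On the above event, one of the $n+1$ resulting sums lies in $(y-\ell,y)$, where $\ell=(10\log n+2)/s$. Each of these sums has the law of $W_n$. Hence $P_s(y-\ell<W_n<y)\ge cn^{-3}$, which proves the first claim.

Multiplying the expectation by $e^{sy-\Psi_n(s)}$ gives $G_n(y)$, so the lower bound follows. The upper bound is Chernoff's inequality. ∎

Let $U_{n,y}$ be the conditional law of $y-W_n$ given $W_n<y$, and let $\pi_n(dy)=2^nG_n(y)\mu_0(dy)$. By Lemma 3.1(a), $\pi_n$ has mass $P(X_n>0)$, and
$$\mu_n=\int U_{n,y}\,\pi_n(dy)\quad\text{on }(0,\infty).\tag{1}$$
Put
$$\Phi_n=H+I_n,\qquad\mathcal Y_n=\{y>0:\Phi_n(y)\le n\log2+\log^2n\}.$$

**Lemma 3.3.** *The $\pi_n$-measure of the complement of $\mathcal Y_n$ is negligible, and*
$$\Phi_n(y)\ge n\log2-14\log n\quad\text{for all }y>0.\tag{2}$$

*Proof.* We have $e^{-H(y)}G_n(y)\le P(W_n<X_0)\le2^{-n}$, so (2) follows from Lemma 3.2.

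Let $T=n\log2+\log^2n$. Outside $\mathcal Y_n$ we have $G_n\le\min(1,e^{H-T})$. Since $H(X_0)$ is stochastically smaller than $\mathcal E(1)$, the measure in question is at most $2^n(T+1)e^{-T}$. ∎

It follows that every $y\in\mathcal Y_n$ satisfies
$$y\le Q(n),\qquad I_n(y)\le n,\qquad \Phi_n(y)\le\Phi_n(y')+2\log^2n\ \text{ for all }y'>0.\tag{3}$$

## 4 Necessity of the conditions

Condition 1 is clearly necessary for convergence in total variation. We derive condition 2 assuming only that $X_n/b_n$ converges to $\mathcal E(1)$ in distribution.

In that case $\psi_m(z/b_m)\to\log(1+z)$ locally uniformly. By Lemma 3.1(b), the indices $m<\varepsilon n$ contribute at most $C\varepsilon\log(1/\varepsilon)\,n+O(\log n)$ to $\Psi_n(z/b_n)$, for fixed $z$. Hence, for $t,z>0$,
$$\frac1n\Psi_{\lfloor tn\rfloor}(z/b_n)\to\Psi^t(z):=\int_0^t\log(1+zu^{\alpha-1})\,du .$$
By monotonicity, the convergence is uniform for bounded $z$.

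If $\alpha<0$, then $nb_n\to0$, so $I_n(y)\le\Psi_n(n/y)=o(n)$ for each fixed $y>0$. This contradicts (2) when $H(y)<\infty$. Therefore $\alpha\ge0$. Moreover, locally uniformly in $v>0$,
$$\frac1nI_{\lfloor tn\rfloor}(vnb_n)\to I^t(v):=\max_{z\ge0}\big(\Psi^t(z)-zv\big).$$

Since $P(X_n>0)\to1$, we can choose $y_n\in\mathcal Y_n$. Put $v_n=y_n/(nb_n)$. This sequence stays away from $0$, because $I^1(0+)=\infty$. It is also bounded. Otherwise $I_{2n}(y_n)=o(n)$ along a subsequence, and (2) at time $2n$ contradicts $H(y_n)\le n$.

Pass to a subsequence on which $v_n\to v$ and $H(y_n)/n\to h$. By (2),
$$h+I^t(v)\ge t\log2\quad\text{for all }t>0,$$
with equality at $t=1$. The maximizer $z_t$ in $I^t(v)$ is unique and continuous in $t$, and
$$(t-1)\log2\le I^t(v)-I^1(v)\le\int_1^t\log(1+z_tu^{\alpha-1})\,du .$$
Letting $t\to1$ from both sides gives $z_1=1$. Therefore $v=(\Psi^1)'(1)=J_\alpha$. Integration by parts gives $\Psi^1(1)=\log2-(\alpha-1)J_\alpha$, so $h=\alpha J_\alpha$. Thus, along the full sequence,
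$$y_n\sim J_\alpha nb_n,\qquad H(y_n)/n\to\alpha J_\alpha .$$

Suppose first that $\alpha>0$. For large $u$, the number $Q(u)$ lies between the values of $y_n$ at $n=\lfloor(1\pm\varepsilon)u/(\alpha J_\alpha)\rfloor$. Hence $Q(n)\sim J_\alpha(\alpha J_\alpha)^{-\alpha}nb_n=nb_n/c_\alpha$.

Suppose now that $\alpha=0$. Then $I^t=tI^1$, and $I^1(v)<I^1(J_0)=\log 2$ for $v>J_0$. Using (2) with large $t$, we obtain $H(vnb_n)>n$ for every such $v$. Together with $Q(n)\ge y_n$, this gives $Q(n)\sim J_0nb_n=nb_n/c_0$. ∎

## 5 Sufficiency of the conditions

Assume conditions 1 and 2. Then $Q$ is regularly varying with index $\alpha$. Write
$$q_n=Q(n),\qquad a_n=q_n/n .$$
We must show that $X_n/a_n$ converges to $\mathcal E(1/c_\alpha)$ in total variation.

We begin with two simple bounds. For $m\le n$ we have $P(X_m>q_n)\le2^me^{-n}\le1/2$, so $\psi_m(1/q_n)\le2$. By Lemma 3.1(b), for each fixed $A$,
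$$\psi_m(s)\le C_A\log n\qquad(m\le n,\ s\le n^A).\tag{4}$$
Thus negligible errors in $\mu_m$ remain negligible after tilting by such an $s$.

Next, (2) gives $I_n(Q(n/4))\ge n/3$. Since $Q(n/4)\ge cq_n$, there is a constant $K$ such that
$$\Psi_n(K/a_n)\ge n/3.\tag{5}$$

### 5.1 Local behaviour of the iterates

We first show that $U_{n,y}$ is locally exponential with rate $s_n(y)$. We prove this at a very small scale, and then enlarge the scale in finitely many steps.

**Lemma 5.1.** *There is a non-negative function $g_n$ on $\mathbb R$, of variation at most $n^C$, such that $\mu_n-g_n\,dx$ is a positive measure of negligible mass.*

*Proof.* Some $\mu_m$ dominates a bounded non-zero density with compact support. The autocorrelation of this density is continuous and positive at zero. So, for $k_0=m+1$, we can write $\mu_{k_0}=\gamma_{k_0}\,dx+r_{k_0}$, where $\gamma_{k_0}$ is a positive multiple of the indicator of an interval and $r_{k_0}\ge0$ has mass $p<1$.

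Define $r_{k+1}$ as the image of $r_k\otimes r_k$ under $(x,x')\mapsto|x-x'|$. Then $\mu_{k+1}-r_{k+1}$ has a density $\gamma_{k+1}$. It is obtained by convolving $\gamma_k$ with the reflection of $\mu_k+r_k$ and folding onto $(0,\infty)$. Each of these two operations at most doubles the variation. Hence $r_k$ has mass $p^{2^{k-k_0}}$ and $\gamma_k$ has variation at most $C4^k$.

Take $k=\lfloor\log_2n\rfloor$ and $W^*=W_n-X_k'$. Let $\rho$ be $2^n$ times the law of $X_0-W^*$, restricted to $(0,\infty)$. Fix $y_0>0$ with $H(y_0)<\infty$. For $y\ge y_0$, Chernoff's inequality, (4) and Lemma 3.2 give $P(W^*<y)\le n^CG_n(y)$. For $y<y_0$ we have $P(W^*<y)\le n^CG_n(y_0)\le Cn^C2^{-n}$. Integrating over $y$ with respect to $\mu_0$, we see that $\rho$ has polynomially bounded mass.

On $(0,\infty)$, the measure $\mu_n$ is the convolution of $\rho$ with the reflection of $\mu_k=\gamma_k\,dx+r_k$. The first term gives $g_n$, and the second is negligible. Finally, $\mu_n(\{0\})$ is at most the mass of $r_n$. ∎

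In the next lemma, the extraction of uniform components is in the spirit of the Bernoulli part decomposition used for local limit theorems (see e.g. [7]).

**Lemma 5.2.** *Let $s=s_n(y)$ and $d>0$. Suppose that, up to negligible errors, the $P_s$-law of each $X_m'$, $m<n$, dominates a mixture of uniform laws on intervals of length $d$, of total mass $w_m$. If $\sum_{m<n} w_m\ge\sqrt n$, then $U_{n,y}$ is at negligible distance from a probability density $f$ on $(0,\infty)$ with*
$$|(\log f)'+s|\le n^{-1/12}/d .$$

*Proof.* Put $\nu=\lfloor n^{1/3}\rfloor$ and $\varepsilon=n^{-1/12}$. Apart from an event of negligible probability, at least $\nu$ summands are drawn from their uniform components. So the $P_s$-law of $W_n$ is at negligible distance from the law of $d\,\Gamma+R$, where $\Gamma$ is a sum of $\nu$ independent uniform variables on $(0,1)$ and $R$ is independent of $\Gamma$.

The density $\gamma$ of $\Gamma$ is log-concave and symmetric about $\nu/2$. Let $z_0$ satisfy $(\log\gamma)'(z_0)=-\varepsilon$. Then $z_0$ is the mode of the density proportional to $e^{\varepsilon z}\gamma(z)$. That density has mean $\nu/2+(1+o(1))\nu\varepsilon/12$ and variance at most $\nu/4$. The mode and the mean of a unimodal law differ by at most $\sqrt3$ standard deviations [4]. Hence $z_0-\nu/2\sim n^{1/4}/12$. By Hoeffding's inequality, $\gamma(z_0)\le P(\Gamma>z_0-1)$ is negligible.

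Outside $[\nu-z_0,z_0]$, replace $\log\gamma$ by its tangent lines at the two endpoints. This changes $\gamma$ by at most $2\gamma(z_0)/\varepsilon$ in $L^1$, and makes its logarithm $\varepsilon$-Lipschitz. Averaging over $R$, we find that the $P_s$-law of $W_n$ is at negligible distance from an integrable function $p$ whose logarithm is $(\varepsilon/d)$-Lipschitz.

The law $U_{n,y}$ is obtained from the $P_s$-law of $y-W_n$ by multiplying by $e^{-sx}1_{\{x>0\}}$ and normalizing. By Lemma 3.2, the normalizing constant is at least $n^{-14}$. So we can take $f(x)$ proportional to $e^{-sx}p(y-x)$. ∎

For $\tau\in\mathbb R$, put $\kappa_n=n^\tau/a_n$. We say that **property $\mathbf P(\tau)$** holds if, uniformly in $y\in\mathcal Y_n$, the law $U_{n,y}$ is at negligible distance from a probability density $f_{n,y}$ on $(0,\infty)$ with
$$|(\log f_{n,y})'+s_n(y)|\le\kappa_n .$$
In that case, by (1) and Lemmas 3.3 and 5.1, $\mu_n$ is at negligible distance from $f_n=\int_{\mathcal Y_n}f_{n,y}\,\pi_n(dy)$, and
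$$-\sup_{\mathcal Y_n}s_n-\kappa_n\le(\log f_n)'\le-\inf_{\mathcal Y_n}s_n+\kappa_n\le\kappa_n.\tag{6}$$

**Lemma 5.3.** *Property $\mathbf P(\tau)$ holds for some $\tau$.*

*Proof.* By Lemma 5.1, there is $C_1$ such that $P(X_m'<n^{-C_1})\le2/n$ for $n/2\le m<n$. So $G_n(n^{-C_1})\le(2/n)^{n/2-1}$, and Lemma 3.2 gives $I_n(n^{-C_1})>n$. By (3), every $y\in\mathcal Y_n$ exceeds $n^{-C_1}$, and hence $s=s_n(y)\le n^{C_1+2}$.

By (4), for $n/2\le m<n$ the function $e^{-sx}g_m(x)/L_m(s)$ has mass $1-o(1)$ and variation at most $n^{C_2}$. Its lower step function on a grid of mesh $d=n^{-C_2-1}$ therefore has mass at least $1/2$. Now apply Lemma 5.2. ∎

Fix $\delta=1/100$. Call an index $m$ *$\sigma$-active* if
$$P_\sigma\big(X_m'>\delta/(2\sigma)\big)\ge\delta^3/8 .$$
Let $N_k(\sigma)$ be the number of $\sigma$-active indices $m<k$. Each of them has tilted mean at least $c/\sigma$, so
$$\sigma\Psi_k'(\sigma)\ge cN_k(\sigma).\tag{7}$$

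**Lemma 5.4.** *Assume $\mathbf P(\tau)$, and fix $\varepsilon,A>0$. Uniformly in $k\le n$ and $n^{\tau+\varepsilon}/a_n\le\sigma\le n^A$,*
$$\#\{m<k:\psi_m(\sigma)\ge1/10\}\le CN_k(\sigma)+O(n/\log^3n),$$
*where $C$ is an absolute constant.*

*Proof.* Let $n/\log^3n\le m<k$, so that $\kappa_m\le\sigma$. We first show that
$$\psi_{m+1}(\sigma)\ge2\psi_m(\sigma)-5\delta\quad\text{if }m+1\text{ is not }\sigma\text{-active}.\tag{8}$$

Put $a=\delta/\sigma$ and $f=f_m$. For $0<u<a$, (6) gives $f(x)\ge f(x+u)/2$, and so
$$2\int_0^\infty f(x)f(x+u)\,dx\ge\int_a^\infty f^2 .$$
The left side is the density of the absolute difference of two independent variables with density $f$. Integrate over $u\in(a/2,a)$ and use that $m+1$ is not active. Up to a negligible error, we obtain
$$\frac a2\int_a^\infty f^2\le\mu_{m+1}\big((a/2,a)\big)\le e^\delta\,\frac{\delta^3}8\,L_{m+1}(\sigma).$$

The formula $\|\nu\|^2=\iint e^{-\sigma|x-x'|}\nu(dx)\nu(dx')$ defines a Hilbert norm on signed measures, which is dominated by the total variation. We have $\|\mu_m\|^2=L_{m+1}(\sigma)$. Again up to negligible errors,
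$$\|f1_{(0,a]}\|\le e^\delta L_m(\sigma),\qquad \|f1_{(a,\infty)}\|^2\le\frac2\sigma\int_a^\infty f^2\le\delta^2L_{m+1}(\sigma).$$
The triangle inequality gives $(1-\delta)\sqrt{L_{m+1}(\sigma)}\le e^\delta L_m(\sigma)$, up to a negligible error. In view of (4), this proves (8).

Now let $\chi_m=\max(\psi_m(\sigma),1/10)$. If $m+1$ is active, then $\chi_{m+1}-\chi_m\ge-\log2$ by Lemma 3.1(c). If it is not active, then (8) shows that $\chi_{m+1}-\chi_m\ge0$, and that this difference is at least $5\delta$ when $\psi_m(\sigma)\ge1/10$. Summing over $m$ and using $\chi_k=O(\log n)$ completes the proof. ∎

**Lemma 5.5.** *Property $\mathbf P(-1/24)$ holds.*

*Proof.* Property $\mathbf P(\tau)$ implies $\mathbf P(\tau')$ for $\tau'>\tau$. By Lemma 5.3, it therefore suffices to show that $\mathbf P(\tau)$ with $\tau\ge0$ implies $\mathbf P(\tau-1/24)$. Put
$$\varepsilon=1/100,\qquad\sigma_0=n^{\tau+\varepsilon}/a_n,\qquad\sigma_1=n^\varepsilon\sigma_0 .$$
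By (4) and (5), for $\sigma\in[\sigma_0,\sigma_1]$ at least $cn/\log n$ indices $m<n$ satisfy $\psi_m(\sigma)\ge1/10$. Lemma 5.4 and (7) give
$$N_n(\sigma)\ge cn/\log n,\qquad\sigma\Psi_n'(\sigma)\ge cn/\log n.\tag{9}$$

We claim that $s_n(y)\le\sigma_1$ for all $y\in\mathcal Y_n$. If this fails for some $y$, then $y\le(n+1)/\sigma_1$. Let $y'=\Psi_n'(\sigma_0)$. Then $I_n(y')\le\Psi_n(\sigma_0)$. Also $y'\le n/\sigma_0\le q_nn^{-\varepsilon}\le Q(n/\log^2n)$, so $H(y')\le n/\log^2n$. Hence, by (9),
$$\Phi_n(y)-\Phi_n(y')\ge\Psi_n(2\sigma_0)-2\sigma_0y-\Psi_n(\sigma_0)-\frac n{\log^2n}\ge\frac{cn}{\log n}-4n^{1-\varepsilon}-\frac n{\log^2n}.$$
This contradicts (3), and the claim follows.

Now let $y\in\mathcal Y_n$, $s=s_n(y)$ and $d=\delta/(2\sigma_1)$. Let $m\ge n/\log^3n$ be $\sigma_1$-active. Since $s\le\sigma_1$,
$$P_s(X_m'>d)\ge P_{\sigma_1}(X_m'>d)\ge\delta^3/8 .$$
The function $\phi(x)=e^{-sx}f_m(x)/L_m(s)$ satisfies $(\log\phi)'\le\kappa_m\le1/(2d)$. On each interval $(jd,(j+1)d)$, it is therefore at least $e^{-1}$ times its average over the next interval. So $\phi$ dominates a mixture of uniform laws on these intervals, of mass at least $e^{-1}\int_d^\infty\phi\ge c$.

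By (9), there are at least $cn/\log n$ such indices $m<n$. Lemma 5.2 applies, and its bound is
$$n^{-1/12}/d=200\,n^{\tau+2\varepsilon-1/12}/a_n\le n^{\tau-1/24}/a_n .\qquad∎$$

From now on $\kappa_n=n^{-1/24}/a_n$. In particular, Lemma 5.4 is available for all polynomially bounded $\sigma\ge1/(a_n\log^3n)$.

### 5.2 Order of magnitude of the iterates

**Lemma 5.6.** *There is $c>0$ such that $\mathcal Y_n\subset[cq_n,q_n]$.*

*Proof.* We first show that, for $1/(a_n\log^3n)\le\sigma\le K/a_n$,
$$\#\{m<n:\psi_m(\sigma)\ge1\}\le C\sigma q_n+O(n/\log^3n).\tag{10}$$

Let $k$ be the last index counted. We may assume that $k\ge n/\log^3n$, so that $\kappa_k=o(\sigma)$. If $s_k>\sigma$ throughout $\mathcal Y_k$, then (6) gives $L_k(\sigma)\ge1/2-o(1)$, which contradicts $\psi_k(\sigma)\ge1$. So some $y\in\mathcal Y_k$ has $s_k(y)\le\sigma$, and then $\Psi_k'(\sigma)\le y\le q_n$. Now (10) follows from Lemma 5.4 and (7).

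Put $\sigma=K/a_n$. By Lemma 3.1(b), $\psi_m(\sigma)\ge1+p$ implies $\psi_m(e^{-p}\sigma)\ge1$. By (10) and monotonicity, the number of such $m<n$ is at most $Ce^{-p}n+O(n/\log^3n)$, for every $p\ge0$. By (4), it is zero for $p>C\log n$. Integrating in $p$, we find a constant $p_0$ such that
$$\sum_{m<n}\big(\psi_m(\sigma)-p_0\big)_+\le n/10 .$$
Comparing this with (5), we see that at least $cn$ indices $m<n$ satisfy $\psi_m(K/a_n)\ge1/10$.

Lemma 5.4 and (7) now give $s\Psi_n'(s)\ge c'n$ for $K\le a_ns\le K'$. Here $K'$ is any fixed number, and $c'$ does not depend on it. Choose $K'$ with $c'\log(K'/K)\ge2$, so that $\Psi_n(K'/a_n)\ge2n$. For $y\in\mathcal Y_n$ we then have
$$n\ge I_n(y)\ge2n-K'y/a_n,$$
that is, $y\ge q_n/K'$. ∎

### 5.3 Identification of the limit

Define
$$z_-=\liminf_{n}\,\inf_{\mathcal Y_n}a_ns_n,\qquad z_+=\limsup_{n}\,\sup_{\mathcal Y_n}a_ns_n .$$
By Lemma 5.6 and the bound $s_n(y)\le(n+1)/y$, we have $0\le z_-\le z_+<\infty$. We will show that $z_-=z_+=1/c_\alpha$.

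Let $z_*$ be either $z_-$ or $z_+$. Choose a subsequence and points $y_n\in\mathcal Y_n$ such that
$$a_ns_n(y_n)\to z_*,\qquad y_n/q_n\to v\in(0,1].$$
By (3), the increasing concave functions $n^{-1}\Psi_n(z/a_n)$ are bounded by $1+z$. So we may also assume that they converge to a function $\Psi(z)$ on $(0,\infty)$.

*The function $\Psi$.* Fix $z>0$ and let $m/n\to u\in(0,1]$. By (6), the law of $X_m'/a_n$ under $P_{z/a_n}$ is at negligible distance from a density whose logarithmic derivative lies in
$$\big[-(z_+u^{1-\alpha}+z)-o(1),\ -(z_-u^{1-\alpha}+z)+o(1)\big].$$
The mean of this density lies between the means of the two corresponding exponential laws. For $u\ge1/2$ the density is also uniformly bounded, so its variance is bounded away from zero. The negligible errors do not affect these moments, by the tail bound in Lemma 3.1(b).

The upper bound on the variances in Lemma 3.1(b) now shows that $\Psi$ is continuously differentiable, and the lower bound shows that it is strictly concave. The indices $m<\varepsilon n$ contribute at most $\varepsilon/z$ to $\Psi_n'(z/a_n)/q_n$. Summing the means, we obtain
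$$j(z_+,z)\le\Psi'(z)\le j(z_-,z),\qquad j(\lambda,z):=\int_0^1\frac{du}{\lambda u^{1-\alpha}+z}.\tag{11}$$

Put $I(w)=\sup_{z>0}(\Psi(z)-zw)$. Then $n^{-1}I_n(wq_n)\to I(w)$ locally uniformly in $w>0$. The function $I$ is differentiable, and $-I'(w)$ is the unique maximizer in $[0,\infty)$.

The equation defining $s_n(y_n)$ gives $v=\Psi'(z_*)$ if $z_*>0$, and $v\ge\Psi'(0+)$ if $z_*=0$. In both cases $I'(v)=-z_*$.

*The relation between $v$ and $z_*$.* If $\alpha>0$, then $H(wq_n)/n\to w^{1/\alpha}$ locally uniformly. By (3), $v$ minimizes $w^{1/\alpha}+I(w)$ over $w>0$. Therefore
$$z_*=v^{1/\alpha-1}/\alpha>0 .$$

If $\alpha=0$, then $H(wq_n)=o(n)$ for $w<1$, so (3) gives $I(v)\le I(w)$ for all $w<1$. By (11), $\Psi'(0+)=\infty$. Hence $z_*>0$ and $I$ is strictly decreasing, which forces $v=1$.

For $\alpha=1$ we have proved that $z_-=z_+=1=1/c_1$. For $\alpha\ne1$, put $\eta(z)=(\alpha z)^{\alpha/(1-\alpha)}$, with $\eta\equiv1$ when $\alpha=0$. We have shown that $z_*>0$ and $v=\eta(z_*)$. By (11),
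$$j(z_+,z_*)\le\eta(z_*)\le j(z_-,z_*)\quad\text{for both }z_*=z_-\text{ and }z_*=z_+ .\tag{12}$$

*The case $\alpha<1$.* Suppose that $z_-<z_+$. Since $u^{1-\alpha}<1$ on $(0,1)$, we have $j(z_-,z_+)<j(z_+,z_-)$. Then (12) gives
$$\eta(z_+)\le j(z_-,z_+)<j(z_+,z_-)\le\eta(z_-).$$
This is impossible, because $\eta$ is non-decreasing.

*The case $\alpha>1$.* Since $z\,j(z,z)=J_\alpha$, (12) gives
$$z_-\eta(z_-)\le J_\alpha\le z_+\eta(z_+).$$
The function $z\eta(z)$ is strictly decreasing, so again $z_-=z_+$.

In both cases, (12) shows that the common value $z$ solves $z\eta(z)=J_\alpha$. Hence
$$z=\alpha^{-\alpha}J_\alpha^{1-\alpha}=1/c_\alpha .$$

Finally, (6) gives $a_n(\log f_n)'\to-1/c_\alpha$ uniformly on $(0,\infty)$. Since $f_n$ has mass $1-o(1)$, the function $a_nf_n(a_nx)$ converges in $L^1$ to the density of $\mathcal E(1/c_\alpha)$. This completes the proof of Theorem 2.2. ∎

## 6 Examples

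The first values of the constant are
$$c_0=\frac1{\log2},\qquad c_{1/2}=\frac1{2\sqrt{1-\log2}},\qquad c_1=1,\qquad c_2=4(1-\log2).$$

Table 1 gives the norming sequences for the normal law and for several of the alternatives to exponentiality considered in [3]. In each case $X_n/b_n$ converges to $\mathcal E(1)$ in total variation.

**Table 1.** Norming sequences

| Law of $X$ | $Q(u)\sim$ | $b_n$ |
|---|---|---|
| Uniform on $(0,1)$ | $1$ | $1/(n\log2)$ |
| Normal with variance $\sigma^2$ | $2\sigma\sqrt u$ | $\sigma/\sqrt{(1-\log2)n}$ |
| Standard half-normal | $\sqrt{2u}$ | $1/\sqrt{2(1-\log2)n}$ |
| Linear failure rate, $P(X>x)=e^{-x-\theta x^2/2}$, $\theta>0$ | $\sqrt{2u/\theta}$ | $1/\sqrt{2\theta(1-\log2)n}$ |
| Gamma with any shape and rate $1$ | $u$ | $1$ |
| Weibull, $P(X>x)=e^{-x^\beta}$, $\beta>0$ | $u^{1/\beta}$ | $c_{1/\beta}\,n^{1/\beta-1}$ |

For an unbounded law, the asymptotic scale is set entirely by the far tail. A gamma law and the exponential law with the same rate have the same limit, whatever the shape parameter. By contrast, an arbitrarily small linear failure rate perturbation of the exponential law makes the iterates shrink like $n^{-1/2}$.

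## 7 Conclusion

We have proved a limit theorem corresponding to the Puri–Rubin characterization. Under regularly varying norming, it describes exactly the laws whose iterated absolute differences converge to the exponential law in total variation, and it gives the norming constants.

Two questions are not settled here. One is convergence in distribution when all the iterates are singular. In that case we have shown only that the tail condition is necessary, and lattice laws show that it is not sufficient in general. The other is convergence under norming sequences that are not regularly varying.

## References

[1] D. J. Aldous and A. Bandyopadhyay. A survey of max-type recursive distributional equations. *Annals of Applied Probability*, 15(2):1047–1110, 2005.

[2] N. H. Bingham, C. M. Goldie, and J. L. Teugels. *Regular Variation*. Cambridge University Press, 1987.

[3] M. Cuparić, B. Milošević, and M. Obradović. New $L^2$-type exponentiality tests. arXiv:1809.07585, 2018.

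[4] N. L. Johnson and C. A. Rogers. The moment problem for unimodal distributions. *Annals of Mathematical Statistics*, 22(3):433–439, 1951.

[5] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

[6] Y. Lu and T. Nowicki. On the iterations of some random functions with Lipschitz number one. arXiv:2409.06003, 2024.

[7] D. R. McDonald. On local limit theorem for integer-valued random variables. *Theory of Probability and Its Applications*, 24(3):613–619, 1980.

[8] B. Milošević and M. Obradović. New class of exponentiality tests based on U-empirical Laplace transform. *Statistical Papers*, 57(4):977–990, 2016.

[9] Ya. Yu. Nikitin. Tests based on characterizations, and their efficiencies: a survey. arXiv:1707.01522, 2017.

[10] Yu. V. Prokhorov. A local theorem for densities. *Doklady Akademii Nauk SSSR*, 83:797–800, 1952.

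[11] P. S. Puri and H. Rubin. A characterization based on the absolute difference of two i.i.d. random variables. *Annals of Mathematical Statistics*, 41(6):2113–2122, 1970.

[12] C. R. Rao and D. N. Shanbhag. A note on a characteristic property based on order statistics. *Proceedings of the American Mathematical Society*, 124(1):299–302, 1996.

[13] W. Stadje. A characterization of the exponential distribution involving absolute differences of i.i.d. random variables. *Proceedings of the American Mathematical Society*, 121(1):237–243, 1994.

[14] R. Teodorescu. Universal limits of nonlinear measure redistribution processes and their applications. arXiv:1011.3085, 2010.
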